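\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{structure}{Structure}
\def\T{^{\rm T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\cW{\mathcal{W}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\bL{\mathbb{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Historical Reduced-Rank Regression via Nested Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
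In historical functional regression, a response may depend only on the past of
the predictors. This restriction destroys the closed-form solution of
reduced-rank regression. We show that, for every design, the historical model
nevertheless embeds in an orthogonal sum of ordinary reduced-rank problems of
small total size. The result is a non-iterative, rank-adaptive estimator. With
$p$ predictor curves, $d$ response curves, $T$ time points and rank $r$, its
prediction risk is $O\{\sigma^2r(p+d)T\log T\}$, against order $\sigma^2pdT^2$
for least squares. Nothing is assumed about the design or the signal strength.
The estimator is minimax up to one logarithm on each individual design. Over a
larger multi-resolution class it is minimax up to a constant, for full-rank
designs with $d\le p$. In contrast, unless ${\rm NP}={\rm RP}$, no efficient
estimator that enforces the rank constraint has even polynomially bounded risk.
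We extend the method to curves in continuous time and to time series. In
particular, every time-varying Gaussian state-space model can be learned in
polynomial time at nearly the parametric rate, without stability, observability
or condition-number assumptions.
\end{abstract}

\section{Introduction}

When curves are recorded over time, a regression between them is often meant
for forecasting. Electricity demand at noon may respond to the morning
temperature, but a usable model cannot let it respond to the evening
temperature. This leads to the historical functional linear model of
\citet{MR03},
\begin{equation}\label{eq:cont}
y(t)=\int_0^t C_0(s,t)x(s)\,ds+\epsilon(t),\qquad t\in[0,1],
\end{equation}
where $y(t)\in\R^d$ and $x(s)\in\R^p$. Work on this model has mostly relied on
the smoothness of $C_0$; see \citet{Har07} and \citet{KLO26}.

Without the restriction $s\le t$, a standard way to reduce dimension is to limit
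the rank \citep{Ize75}. Reduced-rank regression (RRR) is computed by one
projection and one singular value decomposition (SVD), and its prediction error
is of the order of its number of parameters for every design
\citep{BSW11,CDC13}. The last property matters for functional predictors, which
are nearly collinear by nature. \citet{LMC20} developed a nested RRR for
multivariate functional data and proved a bound of this kind for its global
least squares solution. Among the directions they left open are the historical
model, non-asymptotic theory for functional designs, and multi-resolution
versions of the structure for time series.

The historical restriction changes the problem substantially. Each response now
has its own design, so least squares becomes a weighted low-rank approximation,
a problem that is NP-hard in general \citep{GG11}. Fast rates for nuclear norm
penalization rest on restricted eigenvalue conditions \citep{NW11,KLT11}. In
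systems theory the same model is a time-varying linear system, for which optimal
approximation is understood in the Hankel norm \citep{DV98}. Finite-sample
results such as those of \citet{OO19} and \citet{BLMY23} concern time-invariant
systems with well-behaved inputs. For an arbitrary design on $T$ time points,
the efficient procedures with guarantees that we know of are least squares and a
separate RRR at each time. Their risk bounds grow like $T^2$, although the
number of parameters grows like $T$.

In this paper we close this gap up to a logarithm. We construct a closed-form
estimator that satisfies an oracle inequality with leading constant one for
every design (Theorem~\ref{th:oracle}) and is nearly minimax on each design
(Theorem~\ref{th:minimax}). The fitted surface is historical but is not forced
to have rank $r$, and we prove that this freedom is necessary
(Theorem~\ref{th:hard}). We then treat Model \eqref{eq:cont} itself
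(Theorem~\ref{th:func}) and Gaussian time series (Theorem~\ref{th:ts}).

Two ingredients have clear precedents. Projecting out nearby inputs to expose a
low-rank block is the basic step of subspace identification \citep{VY95} and of
randomized compression of hierarchical matrices \citep{LM24}. Cutting a pattern
of entries into low-rank rectangles underlies hierarchical matrices
\citep{Hac99} and masked low-rank approximation \citep{MMW21}; such rectangles
cease to be orthogonal when predictors are correlated. Our main observation is
that the \emph{successive differences} of the projections along a tree give
rectangles that are exactly orthogonal, retain all of the signal, and have small
total size, whatever the design.

Section~\ref{sec:model} gives the model and the estimator, and
Section~\ref{sec:comp} discusses computation. The theorems are stated in
Section~\ref{sec:theory} and open questions in Section~\ref{sec:disc}. All
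proofs are in the Appendix.

\section{Historical Reduced-Rank Regression}\label{sec:model}

\subsection{Model Formulation}

We begin with $n$ subjects observed at times $1,\dots,T$,
\begin{equation}\label{eq:disc}
Y_t=\sum_{s\le t}X_sC_{st}+E_t,\qquad Y_t\in\R^{n\times d},\quad
X_s\in\R^{n\times p}.
\end{equation}
In matrix form $Y=XC+E$, where $X=(X_1,\dots,X_T)$ is nonrandom and
$Y=(Y_1,\dots,Y_T)$. The block matrix $C$ is \emph{causal}, meaning that
$C_{st}=0$ for $s>t$. For sets of times $S$ and $I$, the corresponding
submatrices are written $X_S$, $Y_I$ and $C_{S,I}$. Intervals $[a,b]$ of times
consist of integers.

\begin{structure}[Historical reduced rank]\label{st:hist}
The class $\cH_r$ consists of the causal $C$ with
$\rank C_{[1,a],[a,T]}\le r$ for every $a$.
\end{structure}

Thus the past acts on the future through $r$ factors. The class contains the
truncated rank-$r$ surfaces $C_{st}=B_sA_t\T 1\{s\le t\}$, where $B_s$ and $A_t$
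have $r$ columns, and hence the historical version of the nested model of
\citet{LMC20}. It also contains every time-varying system
$Z_t=Z_{t-1}F_t+X_tB_t$, $Y_t=Z_tA_t\T+E_t$ with $r$ states and $Z_0=0$.

Now form a binary tree with root $[1,T]$. A node of length $\ell\ge2$ has a left
child of length $\lceil\ell/2\rceil$ and a right child of length
$\lfloor\ell/2\rfloor$. The tree has
\[
L_T=\lceil\log_2T\rceil+1
\]
generations. The nodes of one generation are disjoint, and their lengths differ
by at most one.

\begin{structure}[Multi-resolution reduced rank]\label{st:multi}
The class $\cM_r$ consists of the causal $C$ with $\rank C_{[1,a],I}\le r$ for
every node $I=[a,b]$.
\end{structure}

Clearly $\cH_r\subset\cM_r$. The larger class allows the same predictor to enter
through different loadings at different time scales.

\subsection{Estimation}

Let $\bL=\{XC:C\text{ causal}\}$. The orthogonal projection $\cP$ onto $\bL$
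regresses each $Y_t$ on $X_{[1,t]}$. For a node $I=[a,b]$ with parent $I^+$, put
\[
\cX_I=\col(X_{a+1},\dots,X_b).
\]
This space is $\{0\}$ at a leaf. At the root we set $\cX_{I^+}=\col(X)$. Then
$\cX_I\subset\cX_{I^+}$ for every node. Let $\Pi_I$ be the orthogonal projection
onto $\cX_{I^+}\ominus\cX_I$, the orthogonal complement of $\cX_I$ in
$\cX_{I^+}$, and define
\[
\cW_I=\Pi_I\col(X_{[1,a]}),\qquad q_I=\dim\cW_I,\qquad m_I=d|I|.
\]
Let the columns of $Q_I$ be an orthonormal basis of $\cW_I$. The \emph{block} of
a matrix $M\in\R^{n\times dT}$ at $I$ is the $q_I\times m_I$ matrix $Q_I\T M_I$.

\begin{lemma}[Nested orthogonal decomposition]\label{le:dec}
The following hold for every design $X$.
\begin{itemize}
\item[(a)] The spaces
$\{M:\col(M_I)\subset\cW_I,\ M_t=0\text{ for }t\notin I\}$ are mutually
orthogonal, and their sum contains $\bL$.
\item[(b)] If $C\in\cM_r$, every block of $XC$ has rank at most $r$.
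\item[(c)] $q_I\le p(|I^+|-|I|)$ away from the root, and $q_I\le p$ at the root.
Consequently
\begin{equation}\label{eq:Delta}
\Delta_r(X):=\sum_I\min(r,q_I,m_I)\,(q_I+m_I)\le r(p+d)TL_T .
\end{equation}
\end{itemize}
\end{lemma}

The lemma turns \eqref{eq:disc} into separate low-rank denoising problems. Let
$S_\tau$ replace each singular value $\lambda$ of a matrix by
$(\lambda-\tau)_+$. We apply $S_\tau$ to each block of the least squares fit and
project the result back onto $\bL$; see Algorithm~1 below.

\subsection{Other Applications}\label{sec:other}

\emph{Time series.} Let $w=(w_1,\dots,w_N)\T$ have law $P=N(0,\Sigma)$, with
$\Sigma$ positive definite. Write
\[
\E(w_t\mid w_1,\dots,w_{t-1})=c_t\T w,\qquad
{\rm var}(w_t\mid w_1,\dots,w_{t-1})=v_t,
\]
where $c_t=(c_{t,s})_s$ is supported on $s<t$. We wish to forecast the
coordinates in a set $\cR\subset[1,N]$; the others are inputs.

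\begin{structure}[Order $r$]\label{st:ts}
For every $a$, the matrix $(c_{t,s})_{s<a\le t,\,t\in\cR}$ has rank at most $r$.
\end{structure}

By the Kalman filter recursion, this holds for every model
\[
z_{t+1}=F_tz_t+g_tw_t+\eta_t,\qquad w_t=h_t\T z_t+e_t\quad(t\in\cR),
\]
with $z_t\in\R^r$, independent Gaussian disturbances, and exogenous Gaussian
inputs of any covariance. The coefficients may vary arbitrarily with $t$. Vector
series are covered by listing their coordinates one after another. When
$\cR=[1,N]$, Structure~\ref{st:ts} says that the future depends on the past
through $r$ linear statistics, which is equivalent to
\begin{equation}\label{eq:cut}
\rank\Sigma_{[1,a-1],[a,N]}\le r\quad\text{for every }a.
\end{equation}

Given $2n$ independent copies of $w$, let $\wt X$ be the data matrix of the
first $n$, divided by $\sqrt n$. Let $\wh v_t$ be the usual unbiased estimator
of $v_t$ from these $n$ copies, and let $\bar c_t$ be the least squares
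estimator of $c_t$ from the other $n$. Run Algorithm~1 with $p=d=1$, $T=N$ and
$\sigma^2=36/n$. Take $X_1=0$, take $X_t$ to be column $t-1$ of $\wt X$, and
take
\[
Y_t=\wh v_t^{-1/2}\wt X\bar c_t\ \ (t\in\cR),\qquad Y_t=0\ \ (t\notin\cR).
\]
Define $\wh c_t$ by writing the $t$th fitted column as
$\wh v_t^{-1/2}\wt X\wh c_t$.

\medskip
\emph{Hierarchical matrices.} The decomposition does not need a time order. Take
any partition tree of the responses. Attach to each node a set $N_I$ of nearby
predictors, with $N_I\subset N_{I^+}$ and $N_I=\emptyset$ at the leaves, and let
$\cX_I$ be their span. With $\cW_I=\cX_{I^+}\ominus\cX_I$, the proof of
Lemma~\ref{le:dec} applies to any $C$, causal or not. The block at $I$ then has
rank at most that of the coefficients linking $I$ to the predictors outside
$N_I$. This covers spatial kernels whose far field has low rank.

\section{Computation}\label{sec:comp}

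\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Historical reduced-rank regression}
\begin{enumerate}
\item Compute the least squares fit $\bar M=\cP Y$.
\item For each node with $q_I>0$, compute
$Z_I=S_{\tau_I}(Q_I\T\bar M_I)$, where $\tau_I=5\sigma\sqrt{q_I+m_I}$.
\item Place $Q_IZ_I$ in the columns indexed by $I$, with zeros elsewhere, and
add over the nodes to obtain $\wt M$.
\item Return a causal $\wh C$ with $X\wh C=\cP\wt M$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm uses at most $2T-1$ SVDs. It needs neither an initial value nor a
rank. Its only tuning input is $\sigma$, for which any upper bound on the noise
level may be used. When $T=1$ it is the soft-thresholded RRR of \citet{CDC13}.

The running time is polynomial also in the bit model, however ill-conditioned
$X$ is. For rational $X$, the projections $\cP$ and $Q_IQ_I\T$ are rational and
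can be computed exactly. Moreover $Q_IZ_I=S_{\tau_I}(Q_IQ_I\T\bar M_I)$ is
needed only to additive accuracy, because $\cP$ does not enlarge errors.

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}\label{as:noise}
For every nonrandom $A$,
$\E\exp\langle A,E\rangle\le\exp(\sigma^2\|A\|_F^2/2)$.
\end{assumption}

This holds for centered Gaussian errors, correlated or not, whose covariance has
largest eigenvalue at most $\sigma^2$.

\begin{theorem}[Oracle inequality]\label{th:oracle}
Let $Y=M_0+E$, with $X$ and $M_0$ arbitrary and $E$ satisfying
Assumption~\ref{as:noise}. For every $r\ge1$,
\[
\E\|X\wh C-M_0\|_F^2\le\inf_{C\in\cM_r}\|XC-M_0\|_F^2+30\sigma^2\Delta_r(X).
\]
In particular, if $M_0=XC_0$ with $C_0\in\cH_r$, then
\[
\E\|X\wh C-XC_0\|_F^2\le30\sigma^2r(p+d)TL_T .
\]
\end{theorem}

The sample size may be smaller than $pT$, and the coefficients may be of any
size. The next result compares $\wh C$ with all estimators, efficient or not,
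on the same design. For a class $\mathcal C$ and independent $N(0,\sigma^2)$
errors, put
\[
\wh R(\mathcal C)=\sup_{C\in\mathcal C}\E\|X\wh C-XC\|_F^2,\qquad
R^*(\mathcal C)=\inf_{\wh M}\sup_{C\in\mathcal C}\E\|\wh M-XC\|_F^2 .
\]

\begin{theorem}[Optimality]\label{th:minimax}
Let $r\ge1$.
\begin{itemize}
\item[(a)] For every design, $\wh R(\cH_r)\le210L_T\,R^*(\cH_r)$.
\item[(b)] If $X$ has full column rank and $r\le\min(p,d)\lfloor T/2\rfloor$,
then $R^*(\cH_r)\ge\sigma^2r(p+d)T/4$.
\item[(c)] If $X$ has full column rank and $d\le p$, then
$\wh R(\cM_r)\le600\,R^*(\cM_r)$.
\end{itemize}
\end{theorem}

The logarithm is real for $\cM_r$. When $r\le d$ and $T$ is a power of two, the
proof of (c) gives $R^*(\cM_r)\ge\sigma^2rpT\log_2T/6$.

One might prefer an estimator that lies in $\cH_r$, such as rank-constrained
least squares. We next show that no efficient estimator of this kind can match
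even ordinary least squares. Here an efficient estimator is a randomized
algorithm that reads a rational $X$ and polynomially many bits of $Y$, and runs
in time polynomial in the length of this input.

\begin{theorem}[The rank constraint must be relaxed]\label{th:hard}
Let $d=1$, let the errors be independent $N(0,1)$, and fix $c>0$. Suppose an
efficient estimator $\check C$ takes values in $\cM_2$ and satisfies
\[
\E\|X\check C-XC\|_F^2\le\max(n,p,T)^c
\]
for all rational designs and all $C_{st}=B_sA_t\T1\{s\le t\}$ with two factors.
Then ${\rm NP}={\rm RP}$.
\end{theorem}

\citet{ZWJ14} proved a lower bound in the same spirit for estimators that must
return sparse vectors. In our model, Theorems~\ref{th:oracle} and \ref{th:hard}
together show that a slight relaxation takes the risk from super-polynomial to
nearly minimax.

We return to Model \eqref{eq:cont}, with arbitrary square integrable curves
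$x_1,\dots,x_n$. Let $\mathbb H=L^2([0,1];\R^{n\times d})$, and let
$M_C\in\mathbb H$ be the mean generated by a kernel $C$. Divide $[0,1]$ into $J$
equal cells. Let $\mathcal K_r$ consist of the kernels $A(t)B(s)\T1\{s\le t\}$,
where $A(t)\in\R^{d\times r}$ and $B(s)\in\R^{p\times r}$ are polynomials of
degree less than $k$ on each cell.

\begin{theorem}[Continuous time]\label{th:func}
Let $Y=M_0+E$, where $M_0\in\mathbb H$ is arbitrary and
Assumption~\ref{as:noise} holds for the inner product of $\mathbb H$.
Algorithm~1, with the blocks given in the proof, returns a kernel $\wh C$
supported on $s\le t$ such that, for every $r\ge1$,
\[
\E\|M_{\wh C}-M_0\|^2\le\inf_{C\in\mathcal K_r}\|M_C-M_0\|^2
+120k^3\sigma^2r(p+d)JL_J .
\]
\end{theorem}

For example, suppose $C_0(s,t)=A(t)B(s)\T$ for $s\le t$, where $A$, $B$ and
their first $k$ derivatives have operator norm at most one. Suppose also that
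$n^{-1}\sum_i\int\|x_i\|^2\le1$. Taylor expansion on each cell bounds the risk
per subject by a constant, depending only on $k$, times
$J^{-2k}+\sigma^2r(p+d)JL_J/n$. No condition on the covariance operator of the
predictors is involved.

For the time series problem of Section~\ref{sec:other}, we measure the relative
excess error in forecasting a new trajectory,
\[
\ell(\wh c)=\sum_{t\in\cR}(\wh c_t-c_t)\T\Sigma(\wh c_t-c_t)/v_t .
\]
Below, $\lesssim$ hides only absolute constants.

\begin{theorem}[Time series]\label{th:ts}
Let $N\ge2$, $n\ge16N$ and $r\ge1$, and let Structure~\ref{st:ts} hold. Then,
uniformly in $\Sigma$,
\[
\E\,\ell(\wh c)\lesssim rNL_N/n .
\]
If $\cR=[1,N]$, the following also hold.
\begin{itemize}
\item[(a)] The Gaussian law $\wh P$ with parameters $(\wh c_t,\wh v_t)$
satisfies $\E\KL(P\,\|\,\wh P)\lesssim rNL_N/n$.
\item[(b)] From $\wh P$ and $r$, one can compute by $O(N)$ eigendecompositions a
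Gaussian law $P'$ of order at most $2rL_N$ with
$\E\TV^2(P,P')\lesssim rNL_N^2/n$.
\item[(c)] If $r\le N/2$, every estimator $\check c$ with $\check c_t$ supported
on $s<t$ has $\sup\E\,\ell(\check c)\ge rN/(12n)$, the supremum being over laws
of order $r$.
\end{itemize}
\end{theorem}

Thus $O(rN\log N/\varepsilon^2)$ trajectories suffice to learn any such process
to total variation distance $\varepsilon$ in polynomial time. The sample
covariance matrix needs order $N^2/\varepsilon^2$.

\section{Discussion}\label{sec:disc}

The computability and the design-free guarantee of RRR both survive the
historical restriction. We have not determined whether an efficient estimator
can remove the remaining logarithm over $\cH_r$ for every design. By
Theorem~\ref{th:minimax}(c), such an estimator would have to use rank
constraints beyond those on the tree. Our bounds, like that of \citet{LMC20},
depend on the overall rank and gain nothing from loadings shared across time.
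Finally, Theorem~\ref{th:hard} does not exclude causal estimators of moderately
inflated rank. Theorem~\ref{th:ts}(b) supplies one for processes without inputs,
and the case of arbitrary inputs remains open.

\section*{Appendix: Proofs of the Main Results}

\subsection*{Proof of Lemma \ref{le:dec}}

Two distinct nodes are disjoint or nested. Disjoint nodes use different columns.
If $I\subsetneq I'$, then $\cW_I\subset\cX_{I^+}\subset\cX_{I'}$, and
$\cX_{I'}\perp\cW_{I'}$. This proves orthogonality.

Let $M=XC$ with $C$ causal. For each $t$, the sum $\sum_{I\ni t}\Pi_I$
telescopes to the projection onto $\col(X)$, so $M_t=\sum_{I\ni t}\Pi_IM_t$. If
$I=[a,b]$, then $\Pi_IX_s=0$ for $a<s\le b$, while $C_{s,I}=0$ for $s>b$. Hence
\[
\Pi_IM_I=\Pi_IX_{[1,a]}\,C_{[1,a],I}.
\]
The columns of this matrix lie in $\cW_I$, which completes (a). Since
$Q_I\T=Q_I\T\Pi_I$, the same identity gives (b).

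The space $\cX_{I^+}$ is generated by $\cX_I$ and $p(|I^+|-|I|)$ further
columns. At the root, $\cW_I$ is an image of $\col(X_1)$. Since $|I^+|-|I|$ is
the length of the sibling of $I$, each generation has $\sum q_I\le pT$ and
$\sum m_I\le dT$. This proves (c). \qed

\subsection*{Proof of Theorem \ref{th:oracle}}

We state the thresholding step in a form that also covers
Theorem~\ref{th:func}. The argument for a single block is the standard one for
convex penalties \citep{KLT11,BT17}.

\begin{lemma}\label{le:thr}
Let $\bL$ be a finite-dimensional subspace of a Hilbert space, with projection
$\cP$. Let $\iota_I$ be finitely many linear isometries from
$\R^{q_I\times m_I}$, $q_Im_I>0$, into that space. Suppose their ranges are
mutually orthogonal and have a sum containing $\bL$. Let $Y=M_0+E$ satisfy
Assumption~\ref{as:noise}, and put
$\wh M=\cP\sum_I\iota_IS_{\tau_I}(\iota_I^*\cP Y)$. Then for every $M\in\bL$,
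\[
\E\|\wh M-M_0\|^2\le\|M-M_0\|^2
+\sigma^2\sum_I\{26\rank(\iota_I^*M)+4\}(q_I+m_I).
\]
\end{lemma}

\begin{proof}
Fix a block and drop its index. Put $\Theta_0=\iota^*\cP M_0$,
$\Theta=\iota^*M$, $W=\iota^*\cP E$ and $Z=S_\tau(\Theta_0+W)$. The matrix $W$
satisfies Assumption~\ref{as:noise}, because $\iota^*\cP$ is a contraction. In
particular it has mean zero, and variance at most $\sigma^2$ in every unit
direction.

The matrix $\Theta_0+W-Z$ is a subgradient of $\tau\|\cdot\|_*$ at $Z$. If $G$
is a subgradient at $\Theta$, monotonicity of subgradients gives
$\langle Z-\Theta_0,Z-\Theta\rangle\le\langle W-G,Z-\Theta\rangle$. Twice the
left side equals
$\|Z-\Theta_0\|_F^2+\|Z-\Theta\|_F^2-\|\Theta-\Theta_0\|_F^2$. Twice the right
side is at most $\|W-G\|_F^2+\|Z-\Theta\|_F^2$. Therefore
\begin{equation}\label{eq:sub}
\|Z-\Theta_0\|_F^2\le\|\Theta-\Theta_0\|_F^2+\|W-G\|_F^2 .
\end{equation}
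Let $\Theta$ have rank $k$ and singular vectors $U$, $V$. Put
$W^\perp=(I-UU\T)W(I-VV\T)$. Then $G=\tau UV\T+W^\perp-S_\tau(W^\perp)$ is a
subgradient at $\Theta$, and
\[
\|W-G\|_F^2=\|W-W^\perp-\tau UV\T\|_F^2+\|S_\tau(W^\perp)\|_F^2 .
\]
The matrix $W-W^\perp$ is the projection of $W$ onto a fixed space of dimension
at most $k(q+m)$. The first term thus has mean at most
$\sigma^2k(q+m)+k\tau^2=26\sigma^2k(q+m)$.

The second term is at most $\min(q,m)(\|W\|_{\rm op}-\tau)_+^2$. Take $1/4$-nets
of the two unit spheres, of sizes at most $9^q$ and $9^m$. Then
$\|W\|_{\rm op}\le2\max u\T Wv$ over the nets, so for $x\ge0$,
\[
\Pr(\|W\|_{\rm op}>\tau+2\sigma x)
\le9^{q+m}\exp\{-(2.5\sqrt{q+m}+x)^2/2\}\le e^{-x^2/2}.
\]
Hence the second term has mean at most $8\sigma^2\min(q,m)\le4\sigma^2(q+m)$.

Now sum \eqref{eq:sub} over the blocks. Both $M$ and $\cP M_0$ lie in the sum of
the ranges. So $\wt M=\sum\iota_IZ_I$ has $\E\|\wt M-\cP M_0\|^2$ at most
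$\|M-\cP M_0\|^2$ plus the stated remainder. Finally,
$\|\cP\wt M-\cP M_0\|\le\|\wt M-\cP M_0\|$. Adding $\|M_0-\cP M_0\|^2$ to both
sides finishes the proof.
\end{proof}

Apply Lemma~\ref{le:thr} to the blocks of Lemma~\ref{le:dec} with $q_I>0$, and
to $M=XC$ with $C\in\cM_r$. Each block has rank at most $\min(r,q_I,m_I)$, and
this number is at least one. The remainder is therefore at most
$30\sigma^2\Delta_r(X)$. \qed

\subsection*{Proof of Theorem \ref{th:minimax}}

Let $\delta$ be the largest dimension of a linear space contained in
$\{XC:C\in\mathcal C\}$, where $\mathcal C$ is the class in question. The
minimax risk for a Gaussian mean in a space of dimension $\delta$ is
$\sigma^2\delta$, so $R^*(\mathcal C)\ge\sigma^2\delta$. Put
$\rho_t=\rank X_{[1,t]}$. We use two linear submodels of $\cH_r$.

First, scan the columns of $X$ in time order, and keep each one that is
independent of those already kept, stopping at $r$. Every causal $C$ supported
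on the corresponding rows is in $\cH_r$. Hence
\begin{equation}\label{eq:A}
\delta\ge d\sum_t\min(r,\rho_t).
\end{equation}
Second, let $(S_i,I_i)$ be pairs of intervals with $\max S_i\le\min I_i$, such
that the intervals $[\min S_i,\max I_i]$ are disjoint. Fix matrices $A_i$ with
$d|I_i|$ rows and $\min(r,d|I_i|)$ independent columns. Set
$C_{S_i,I_i}=B_iA_i\T$ with $B_i$ free, and set the other entries to zero. Each
corner $C_{[1,a],[a,T]}$ meets at most one of these rectangles, so $C\in\cH_r$.
Hence
\begin{equation}\label{eq:B}
\delta\ge\sum_i\min(r,d|I_i|)\rank X_{S_i}.
\end{equation}

(a) We have $\Delta_r(X)\le\sum_I\{\min(r,q_I)m_I+\min(r,m_I)q_I\}$. Fix a
generation. For $I=[a,b]$ and $t\in I$ we have $q_I\le\rho_a\le\rho_t$. By
\eqref{eq:A}, the first terms sum to at most $\delta$. By \eqref{eq:B} for the
single pair $([1,a],I)$, each second term is at most $\delta$. In particular,
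the root contributes at most $2\delta$.

For a later generation, let $P_1,\dots,P_h$ be the nodes of the preceding
generation, from left to right. A child $I$ of $P_i$ with $i<h$ has
$q_I\le\rank X_{P_i}$ and $|I|\le|P_i|-1\le|P_{i+1}|$. Apply \eqref{eq:B} to the
pairs $(P_i,P_{i+1})$, separately for odd and even $i$. The second terms of all
these children sum to at most $4\delta$. The children of $P_h$ add at most
$2\delta$. Thus $\Delta_r(X)\le7L_T\delta$, and Theorem~\ref{th:oracle} gives
(a).

(b) Here $\rho_t=pt$, so \eqref{eq:A} gives $\delta\ge rdT/2$. With
$a=\lceil T/2\rceil$, the pair $([1,a],[a,T])$ in \eqref{eq:B} gives
$\delta\ge rpT/2$. Average the two bounds.

(c) Fix $A\in\R^{dT\times r}$ such that, for every node $I$, the submatrix $A_I$
of its rows has rank $\min(r,m_I)$. A Vandermonde matrix will do. For each right
child $I$ with left sibling $I^-$, set $C_{s,I}=B_{I,s}A_I\T$ for
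$s\in I^-\setminus\{\min I^-\}$, with $B_{I,s}$ free. Set all other entries to
zero.

We check that $C\in\cM_r$. Take a node $K=[a,b]$. If $s<a$, the smallest node
containing $s$ and $K$ has $s$ in its left child and $K$ inside its right child.
So the rows of $C_{s,K}$ lie in the row space of $A_K\T$. Also $C_{a,K}=0$,
because every node inside $K$ that contains $a$ begins at $a$. Hence
$\rank C_{[1,a],K}\le r$.

The rectangles used are disjoint and $X$ is injective. Therefore
$\delta\ge\sum\min(r,m_I)p(|I^-|-1)$, the sum being over right children. If
$|I^-|\ge2$, then $|I^-|\le2(|I^-|-1)$. The pairs with $|I^-|=1$ are covered by
one application of \eqref{eq:B}. It follows that
\[
\sum_{I\text{ right child}}\min(r,m_I)\,p\,|I^-|\le3\delta .
\]
Since $|I|\le|I^-|\le2|I|$ and $d\le p$, the siblings $I^-$ and $I$ together
contribute at most $6\min(r,m_I)p|I^-|$ to $\Delta_r(X)$. Including the root
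gives $\Delta_r(X)\le20\delta$, which proves (c). \qed

\subsection*{Proof of Theorem \ref{th:hard}}

We reduce from Exact Cover, which is NP-complete \citep{Kar72}. Given
$F\in\{0,1\}^{h\times k}$, it asks whether $Fu=\mathbf 1$ for some
$u\in\{0,1\}^k$.

\emph{Step 1: a rank-two feasibility problem.} Let $T=k+3$. For vectors
$w=(\alpha,\beta,\phi,\psi)\in\R\times\R\times\R^k\times\R^k$, define linear
systems $G_tw=g_t$ by
\[
\begin{array}{ll}
t=1:&\alpha=1,\ \beta=0,\ \psi=0,\ F\phi=\mathbf 1;\\
t=2:&\alpha=0,\ \beta=1,\ \phi=0;\\
t=3:&\alpha=1,\ \beta=1,\ \phi+\psi=\mathbf 1;\\
t=3+i:&\alpha+\beta=1,\ \phi_i=0,\ \psi_i=0\qquad(1\le i\le k).
\end{array}
\]
An exact cover $u$ gives $0$--$1$ solutions that span two dimensions. Take
$w_1=(1,0,u,0)$, $w_2=(0,1,0,\mathbf 1-u)$ and $w_3=w_1+w_2$. Take
$w_{3+i}=w_1$ if $u_i=0$, and $w_{3+i}=w_2$ otherwise.

Conversely, let $\check w_t=(\alpha_t,\beta_t,\phi_t,\psi_t)$ span at most two
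dimensions, with $\|G_t\check w_t-g_t\|\le\varepsilon$ and
$\|\check w_t\|\le K$, where $K\ge1$. Suppose $k\varepsilon K^2$ is below a
small absolute constant. Put $u=\phi_1$ and $v=\psi_2$. The first two
coordinates of $\check w_1,\check w_2$ form the matrix $I+O(\varepsilon)$. So
each $\check w_t$ is a combination of these two vectors, with coefficients
$(\alpha_t,\beta_t)+O(\varepsilon K)$. This gives
\[
\phi_t=\alpha_tu+O(\varepsilon K^2),\qquad\psi_t=\beta_tv+O(\varepsilon K^2).
\]
System $3$ yields $u+v=\mathbf 1+O(\varepsilon K^2)$. In system $3+i$, one of
$|\alpha_t|$, $|\beta_t|$ is at least $1/3$, so
$\min(|u_i|,|v_i|)=O(\varepsilon K^2)$. Thus every $u_i$ is within
$O(\varepsilon K^2)$ of $0$ or $1$. The rounded vector satisfies
$Fu=\mathbf 1$ up to $O(k\varepsilon K^2)$ in each entry. By integrality it is
an exact cover.

\emph{Step 2: a historical design.} For constants $\Lambda\ge1$ and
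$\gamma,\nu\in(0,1)$, let $D_t$ be $\Lambda G_t$ stacked on $\gamma I_{2+2k}$.
Divide the subjects into $T$ groups, with one subject in group $j$ for each row
of $D_j$. Let $X_1$ equal $\nu^jD_j$ on group $j$, for every $j$. For $s\ge2$,
let $X_s$ be the identity on group $s-1$ and zero elsewhere. Pad with zero
columns to a common width $p$; their coefficients are ignored below. The number
$m=\max(n,p,T)$ is polynomial in $h+k$ and does not depend on the three
constants. Set $\gamma=1/(10m)$ and $\nu=\gamma/(\Lambda m)$.

Suppose an exact cover exists. With the $w_t$ of Step 1, put
\[
C_{1t}=\nu^{-t}w_t,\qquad
C_{st}=-\nu^{s-1}D_{s-1}\nu^{-t}w_t\quad(2\le s\le t).
\]
This has the form $B_sA_t\T$ with two factors. Column $t$ of $XC$ is zero on the
groups $j<t$, and equals $\nu^{j-t}D_jw_t$ on the groups $j\ge t$.

Let $M$ be the matrix whose column $t$ is $(\Lambda g_t,0)$ on group $t$ and
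zero elsewhere. It can be written down without knowing the cover. Every entry of
$XC-M$ is at most $\gamma$ in absolute value, so $\|XC-M\|_F\le1/10$. The laws
of $M+E$ and $XC+E$ are therefore within total variation distance $1/20$.

\emph{Step 3: the algorithm.} Run $\check C$ on $(X,M+E)$. The required bits of
$M+E$ can be sampled in polynomial time to total variation error $1/20$. If a
cover exists, Markov's inequality shows that with probability at least $0.8$,
\[
\|X\check C-XC\|_F\le\rho:=(10m^c)^{1/2}.
\]
Put $\check w_t=\nu^t\check C_{1t}$. These vectors span at most two dimensions,
by the constraint defining $\cM_2$ at the root. The matrices $X_2,\dots,X_t$
vanish on group $t$ and $\check C$ is causal. So column $t$ of $X\check C$
equals $D_t\check w_t$ on that group, and $\|D_t(\check w_t-w_t)\|\le\rho$.

Step 1 now applies with $\varepsilon=\rho/\Lambda$ and $K=\sqrt m+\rho/\gamma$.
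Take $\Lambda$ to be an integer exceeding a large constant times $k\rho K^2$.
All entries of $X$ then have polynomial bit length, and rounding yields an exact
cover. The cover can be verified, so Exact Cover is in RP. \qed

\subsection*{Proof of Theorem \ref{th:func}}

Let $X(s)\in\R^{n\times p}$ have rows $x_i(s)\T$, and let $X^l(s)$ be its $l$th
column. Let $\mathbb P_j$ be the polynomials of degree less than $k$ on cell
$j$, which is $[t_{j-1},t_j]$. Let $\bL\subset\mathbb H$ be the space of means
of kernels that vanish for $s>t$ and are otherwise polynomial, of degree less
than $k$ in each variable, on each product of two cells. Define
\begin{align*}
\mathcal G_j&={\rm span}\Big\{t\mapsto\psi(t)\int_{t_{j-1}}^t\phi(s)X^l(s)\,ds:
\ \phi,\psi\in\mathbb P_j,\ l\le p\Big\},\\
\mathcal Z_j&={\rm span}\Big\{\int_{t_{j-1}}^{t_j}\pi(s)X^l(s)\,ds:
\ \deg\pi\le3k-2,\ l\le p\Big\}\subset\R^n ,
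\end{align*}
where the functions in $\mathcal G_j$ vanish off cell $j$. The dimensions are at
most $k^2p$ and $3kp$. By Fubini's theorem, $\int\psi'(t)g(t)\,dt\in\mathcal Z_j$
for all $g\in\mathcal G_j$ and $\psi'\in\mathbb P_j$. Indeed, the weight
$\phi(s)\int_s^{t_j}\psi\psi'$ has degree at most $3k-2$. Hence
\begin{equation}\label{eq:F}
\mathcal F_j:=\mathcal Z_j\otimes\mathbb P_j+\mathcal G_j
\quad\text{is orthogonal to}\quad\mathcal Z_j^\perp\otimes\mathbb P_j .
\end{equation}

Build the tree on the $J$ cells. Now put $\cX_I=\sum_{j\in I}\mathcal Z_j$ and
$\mathbb P_I=\bigoplus_{j\in I}\mathbb P_j$. We use two kinds of blocks.
\begin{itemize}
\item For each node other than the root, the block is
$(\cX_{I^+}\ominus\cX_I)\otimes(\mathbb P_I\otimes\R^d)$. It has at most
$3kp(|I^+|-|I|)$ rows and $kd|I|$ columns.
\item For each cell, the block is $\mathcal F_j\otimes\R^d$. It has at most
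$4k^2p$ rows and $d$ columns.
\end{itemize}
The blocks are orthogonal, by the nesting of the $\cX_I$ and by \eqref{eq:F}. On
cell $j$, an element of $\bL$ lies in
$(\cX_{[1,J]}\otimes\mathbb P_j+\mathcal G_j)\otimes\R^d$. By telescoping, the
sum of the blocks contains $\bL$.

Let $C\in\mathcal K_r$, so that $M_C(t)=\{\int_0^tX(s)B(s)\,ds\}A(t)\T$. Fix a
node $I$ and a cell $j\in I$. For $t$ in cell $j$, split the integral into the
part before $I$, the complete cells of $I$ before $j$, and the part in cell $j$.
The second part has columns in $\cX_I$. The third gives an element of
$\mathcal G_j\otimes\R^d$. Both are orthogonal to the block at $I$. The first
gives $ZA(t)\T$, with one $Z\in\R^{n\times r}$ for all of $I$. So the block at
$I$ has rank at most $r$.

On one cell, the rows of $M_C(t)$ lie in the span of the columns of the $k$
coefficient matrices of $A$. So each cell block has rank at most $kr$. The
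remainder in Lemma~\ref{le:thr} is thus at most
\[
30\sigma^2\{r(3kp+kd)J(L_J-1)+kr(4k^2p+d)J\}\le120k^3\sigma^2r(p+d)JL_J .
\]
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:ts}}

Write $\Sigma=R\T R$ with $R$ upper triangular and $R_{tt}=\sqrt{v_t}$. The two
data matrices are $\wt GR$ and $GR$, where $\wt G$ and $G$ are independent
$n\times N$ standard Gaussian matrices. Let $s_-\le s_+$ be the extreme singular
values of $\wt G/\sqrt n$. Let $\wt\kappa=s_+/s_-$, and let $\kappa$ be the
condition number of $G$.

We use two known bounds. By \citet[Theorem II.13]{DS01}, each of the events
$s_+>1+\sqrt{N/n}+x$ and $s_-<1-\sqrt{N/n}-x$ has probability at most
$e^{-nx^2/2}$. By \citet[Proposition 10.4]{HMT11},
$\Pr\{s_-^{-1}\ge enx/(n-N+1)\}\le x^{-(n-N+1)}$ for $x\ge1$. Here
$n-N+1\ge31$, so $s_+$ and $s_-^{-1}$ have sixteenth moments bounded by an
absolute constant. The same bounds hold for $G$. Let $\Omega$ be the event that
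$1/2\le s_-\le s_+\le3/2$ and $s_{\min}(G)\ge\sqrt n/2$. Then
$\Pr(\Omega^c)\le3e^{-n/32}$.

\emph{The forecasting bound.} Let $G_t$ be column $t$ of $G$, and let $G_{<t}$
consist of the earlier columns. The least squares formula gives
\[
R(\bar c_t-c_t)=\sqrt{v_t}\,\xi_t,\qquad
\xi_t=(G_{<t}\T G_{<t})^{-1}G_{<t}\T G_t ,
\]
where $\xi_t$ is padded with zeros and $\xi_1=0$. A residual variance is the
minimum of a quadratic form, so $s_-^2v_t\le\wh v_t\le2s_+^2v_t$. For $t\in\cR$,
the input to Algorithm~1 is
\[
Y_t=\wh v_t^{-1/2}\wt Xc_t+E_t,\qquad
E_t=(v_t/\wh v_t)^{1/2}\,n^{-1/2}\wt G\xi_t .
\]
Rescaling columns preserves ranks, so the signal has coefficients in $\cH_r$.
Given $\wt G$, the map from $(\xi_t)$ to $E$ is linear, with norm at most
$\wt\kappa$.

Put $\xi_t'=\xi_t1\{s_{\min}(G_{<t})\ge\sqrt n/2\}$. Given $G_{<t}$, this vector
is centered Gaussian with covariance at most $(4/n)I$. Successive conditioning
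shows that $(\xi_t')$ satisfies Assumption~\ref{as:noise} with variance
parameter $4/n$. When $\wt\kappa\le3$, the corresponding error matrix satisfies
it with $\sigma^2=36/n$. On $\Omega$ we have $\xi_t'=\xi_t$ for all $t$. Define
\[
D=\sum_{t\in\cR}\|\wt X(\wh c_t-c_t)\|^2/\wh v_t .
\]
Theorem~\ref{th:oracle}, applied conditionally on $\wt G$ to the data built from
$(\xi'_t)$, gives $\E D1_\Omega\lesssim rNL_N/n$.

Off $\Omega$ we use a crude bound. The input $Y$ lies in $\bL$. So the squared
distance from the fit to $Y$ is at most
\[
\sum_I\min(q_I,m_I)\tau_I^2\le50\sigma^2\sum_Iq_Im_I\le50\sigma^2N^2\lesssim N .
\]
The second inequality holds because the blocks are orthogonal subspaces of a
space of dimension at most $N^2$. Also $\|\xi_t\|\le\kappa$, so
$D\lesssim N\wt\kappa^2\kappa^2$. Put $D'=(1+2s_+^2)s_-^{-2}D$. The
Cauchy--Schwarz inequality and the moment bounds give
$\E D'1_{\Omega^c}\lesssim Ne^{-n/64}\lesssim N/n$. Hence
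$\E D'\lesssim rNL_N/n$. The bound follows because $\ell(\wh c)\le D'$.

\emph{Part (a).} By the chain rule,
\[
2\KL(P\,\|\,\wh P)=\sum_t\Big(\frac{v_t}{\wh v_t}-1+\log\frac{\wh v_t}{v_t}\Big)
+\sum_t\frac{\|R(\wh c_t-c_t)\|^2}{\wh v_t}.
\]
The second sum is at most $D'$. In the first, $\wh v_t/v_t$ has the law of
$\chi^2_f/f$ with $f=n-t+1$. Its logarithm has nonpositive mean, so each term
has mean at most $2/(f-2)\lesssim1/n$.

\emph{Part (b).} We compress $\wh P$ by canonical correlations along the tree.
The construction follows multiscale stochastic realization \citep{IW01}, and the
accounting by generations is as in \citet{Ams25}.

Give the linear forms in $w$ the covariance inner product of $\wh P$. Let
$\cV_S$ be the span of the coordinates in $S$, and let $\Pi_{\cU}$ denote
orthogonal projection onto a subspace $\cU$. Work upward from the leaves. At a
leaf let $\cU_I=\cV_I$. At any other node, let $\cU_I$ be the sum of the spaces
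$\cS$ of its children. Let $\cS_I$ be spanned by the leading
$\min(2r,\dim\cU_I)$ eigenvectors of $\Pi_{\cU_I}\Pi_{\cV_{I^c}}$ on $\cU_I$,
except that $\cS_I=\{0\}$ at the root. Put $\cD_I=\cU_I\ominus\cS_I$. By
induction, $\cV_I$ is the direct sum of $\cS_I$ and the $\cD_K$ with
$K\subset I$. Define $P'$ by making the $\cD_I$ independent, each with its law
under $\wh P$.

Fix a cut between past and future. There are at most $L_N$ maximal nodes that do
not straddle it. So the past and the future contain subspaces, of total
codimension at most $2rL_N$, that are uncorrelated under $P'$. By
\eqref{eq:cut}, $P'$ has order at most $2rL_N$.

Write the covariance form of $P$ as $\langle u,(I+H)u'\rangle$, and suppose
first that $\eta=\|H\|_F\le1/3$. List the nodes with descendants first. By the
chain rule, $\KL(\wh P\,\|\,P')$ is the sum over $I$ of the mutual information,
under $\wh P$, between $\cD_I$ and the later spaces. The later spaces lie in
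$\cS_I+\cV_{I^c}$. For $u\in\cD_I$, the eigenvector property makes
$u-\Pi_{\cV_{I^c}}u$ orthogonal to $\cS_I$. So $\Pi_{\cV_{I^c}}u$ is also the
projection of $u$ onto $\cS_I+\cV_{I^c}$. The information at $I$ is therefore at
most $-\frac12\sum\log(1-\lambda)$, summed over the eigenvalues belonging to
$\cD_I$. At the root it is zero.

Let $\cD_I^*\subset\cU_I$ consist of the forms uncorrelated with $\cV_{I^c}$
under $P$. By \eqref{eq:cut} at the two ends of $I$, it has codimension at most
$2r$ in $\cU_I$. Also $\Pi_{\cV_{I^c}}(I+H)\Pi_{\cD_I^*}=0$. Ky Fan's minimum
principle gives
\[
\sum\lambda\le\|\Pi_{\cV_{I^c}}\Pi_{\cD_I^*}\|_F^2\le\|H\Pi_{\cD_I^*}\|_F^2 .
\]
Each $\lambda$ is at most $1/9$, so $-\frac12\log(1-\lambda)\le\lambda$. Within
one generation the $\cD_I^*$ are mutually uncorrelated under $P$. For
$u_I\in\cD_I^*$ this yields
\[
\Big\|\sum u_I\Big\|^2\le\frac{1+\eta}{1-\eta}\sum\|u_I\|^2\le2\sum\|u_I\|^2 .
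\]
Thus $\sum\Pi_{\cD_I^*}$, taken over a generation, has norm at most $2$. Summing
over the generations gives $\KL(\wh P\,\|\,P')\le2L_N\eta^2$.

Let $K=\KL(P\,\|\,\wh P)=\frac12\sum\{h-\log(1+h)\}$, summed over the
eigenvalues of $H$. We have $h-\log(1+h)\ge\min(h^2,1)/4$. If $K\le1/72$, then
$\eta^2\le8K\le1/9$. Pinsker's inequality and the triangle inequality then give
$\TV^2(P,P')\le K+2L_N\eta^2\le17L_NK$. Otherwise $\TV^2(P,P')\le1\le72K$. Now
apply (a).

\emph{Part (c).} Let $v_t=1$ and $S_t=\{s\ge1:t-r\le s<t\}$. Give the $c_{t,s}$
with $s\in S_t$ independent $N\{0,1/(2n)\}$ priors, and set the others to zero.
Every such law has order $r$. Let $W$ be the $2n\times N$ data matrix, and write
$S=S_t$. Under the posterior the $c_t$ are independent, with covariance
$(W_S\T W_S+2nI)^{-1}$ on $S$. The weight matrix in the $t$th term of the loss
depends only on $c_1,\dots,c_{t-1}$. So the Bayes risk of that term is at least
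\[
\E\tr\{\Sigma_{SS}(W_S\T W_S+2nI)^{-1}\}
\ge\frac1{2n}\E\tr(I+\Sigma_{SS}^{-1})^{-1},
\]
by convexity of matrix inversion. Next,
$\Sigma_{SS}^{-1}\preceq(\Sigma^{-1})_{SS}$. The diagonal entries of
$\Sigma^{-1}$ are $1+\sum_tc_{t,s}^2$, and have prior mean at most $2$. Jensen's
inequality for $x\mapsto1/(1+x)$ bounds the last display below by $|S_t|/(6n)$.
Finally, $\sum_t|S_t|\ge r(N-r)\ge rN/2$. \qed

\end{document}
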